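\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Tam}{\mathsf{T}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\title{Universal Randomness-Tampering Attacks on Private Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dodis, L\'opez-Alt, Mironov and Vadhan showed that one low-sensitivity query can be answered with differential privacy even if the coins come from a Santha--Vazirani source, that is, even if an adversary overwrites each coin with probability $p$. We determine what happens when answers are released over time. For every constant $p\in(0,1)$, constant $\eps$ and polynomially small $\delta$, the number of online counting queries that can be answered on $n$ records falls from $\widetilde\Theta(n^2)$ to $\widetilde\Theta(n)$. The error of continual counting rises from $\mathrm{polylog}(T)$ to $\widetilde\Theta(\sqrt T)$. The constant-confidence regret of private prediction with two experts rises from $\Theta(\sqrt T)$ to $\widetilde\Theta(T^{2/3})$.

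The lower bounds hold for every mechanism, however many coins it uses, and for every pattern of tamperable coins with marginals $p$. They come from extending the biasing attack of Mahloujifar, Mahmoody and Mohammed, which raises a probability $\mu$ to $\mu^{1-p}$, to functions that take negative values.
\end{abstract}

\tableofcontents

\section{Introduction}

A differentially private algorithm \cite{DMNS} hides each record behind its own random coins. Much of private learning consists of reusing this protection over many releases. With uniform coins, one can answer $\widetilde\Theta(n^2)$ counting queries on $n$ records \cite{DRV,BUV}. One can maintain a running count for $T$ steps with error $\mathrm{polylog}(T)$ \cite{DNPR,CSS}, and one can predict with two experts at the non-private regret $O(\sqrt T)$ \cite{AS}.

\paragraph{Imperfect randomness.}
The classical model of flawed coins is that of Santha and Vazirani (SV) \cite{SV}. Given the earlier coins, each coin equals $1$ with some probability in $[\frac{1-p}2,\frac{1+p}2]$. Equivalently, an adversary overwrites each coin with independent probability $p$, which is the $p$-tampering model of Austrin et al.\ \cite{ACMPS}. Secure encryption is impossible with such coins \cite{DOPS,ACMPS}. In contrast, Dodis, L\'opez-Alt, Mironov and Vadhan \cite{DLMV} gave a mechanism for a low-sensitivity query that is private and accurate under every SV source.

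\paragraph{Many releases.}
The usual composition theorems do not extend their result to a sequence of releases. The bias of a later coin may depend on the earlier \emph{coins}, which are secret, and not only on the earlier outputs. To our knowledge, it was not known whether this is a defect of the analysis or a real obstacle. The only lower bounds available for the three tasks above were those for uniform coins, and no mechanism was known to meet them under SV sources. We therefore ask:
\begin{quote}
\emph{How much can be learned privately over time when the learner's coins are tampered with?}
\end{quote}

\subsection{Our Contribution}

We answer the question for all three tasks, up to logarithmic factors. The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}[Price of tampered coins, \textbf{informal}]\label{thm:informal}
Fix $\eps>0$ and $p\in(0,1)$, and let $\delta$ be a sufficiently small inverse polynomial. The best guarantees that $(\eps,\delta)$-private mechanisms achieve with probability $0.99$ are as follows.
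\begin{center}
\begin{tabular}{lcc}
\hline
 & uniform coins & tampered coins (this work)\\
\hline
number of online counting queries & $\widetilde\Theta(n^2)$ & $\widetilde\Theta(n)$\\
error of continual counting & $\mathrm{polylog}(T)$ & $\widetilde\Theta(\sqrt T)$\\
regret with two experts & $\Theta(\sqrt T)$ & $\widetilde\Theta(T^{2/3})$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\paragraph{Example.}
Disjoint groups of $B$ people arrive one after another, and we publish one count per group with error less than $B/2$. With uniform coins this can go on forever, because each person affects only one release. If one coin in a thousand can be overwritten, it must end after $\widetilde O(B)$ groups (Corollary~\ref{cor:resp}). So even composition over \emph{disjoint} data fails.

\paragraph{Scope of the attack.}
The lower bounds make no assumption on the design of the mechanism, its running time or its number of coins. It may draw all coins in advance and process them in any way, and it needs to be accurate only when nobody tampers. The tamperer has no access to the actual dataset and sends no message to the observer. The tamperable positions may be arbitrarily correlated. For instance, they may be the coins supplied by one random entropy source out of ten.

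\paragraph{Further Related Work.}
The closest work is \cite{DLMV}. Dodis and Yao \cite{DY} later proved that differential privacy is impossible for more general classes of weak sources. A recent line of work asks how \emph{few} uniform coins suffice \cite{CSV,Ghe,GKKM,KP}. In the same spirit, Cohen et al.\ \cite{CKMSST} show that adaptive data analysis with $b$ private coins fails after $O(n\log n+b)$ queries. Our mechanisms may toss any number of coins, each with almost a full bit of entropy, so bounds of that kind do not apply.

Our main tool comes from the work of Mahloujifar, Mahmoody and Mohammed \cite{MMM} on poisoning of multi-party learning, which builds on attacks on coin tossing \cite{BL,HO}. The idea of leaking a secret through biased randomness appears in \cite{ACMPS}. Our bound for queries uses the fingerprinting distribution of \cite{BUV,BSU} and the one-time pads of \cite{HU}. Our bound for experts uses random blocks of rounds, as in lower bounds for limited switching \cite{AT}. Our mechanisms use consistent sampling \cite{DLMV}, rounding after a random shift \cite{Ghe}, cover-free families \cite{KS}, and the fact that SV sources can be condensed \cite{DMOZ}.

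\subsection{Technical Overview}

\paragraph{Biasing rare events.}
An attack that multiplies a probability by $1+O(p)$ is of little use here, since privacy already tolerates a factor $e^\eps$. The attack of \cite{MMM} gains more on rare events. At a tamperable step, it uses rejection sampling to reweight the next block by the conditional probability of the target event. These weights telescope. Their geometric mean over the tamperable set depends only on the marginal $p$, and the AM-GM inequality then shows that $\mu$ grows to $\mu^{1-p}$.

Privacy, however, concerns a \emph{difference}, $\Pr[M(D)\in\cE]-e^\eps\Pr[M(D')\in\cE]$. Raising the first term achieves nothing if the second rises with it. We show that the same exponent holds for such differences.

\begin{theorem}[Signed biasing, \textbf{informal}]
If a function of the coins takes values in $\{1\}\cup(-\infty,0]$ and has mean $\mu>0$, then tampering can raise its mean to $\mu^{1-p}$.
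\end{theorem}

\paragraph{Using the output as a channel.}
Let $\cE$ be a sparse random set of outputs. The tamperer watches the coins until some $z\in\cE$ has conditional probability about $\alpha$ under $D$, and much less under $D'$. It then starts biasing and gains a factor $\alpha^{-p}$. A private mechanism must make this situation rare. So when its eventual output first reaches probability $\alpha=1/\mathrm{poly}(T)$, that output must still be about as likely under $D'$. Informally, only the last $O(\log T)$ bits of entropy in the output can protect the data.

\paragraph{Why online mechanisms need more.}
An online mechanism commits to each answer before it sees the next input. If an answer depends on an input with $B$ possible values, then with probability about $1/B$ the input lies at a boundary between two answers. Hiding the side on which it lies uses up entropy. Hence only $\widetilde O(B)$ answers can react to their inputs. The moment at which ``the last bits'' begin depends on the data and on the output, and is not a stopping time. We handle this with a weighted tree of all outputs that ever become likely.

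\paragraph{Matching mechanisms.}
We round each statistic on a randomly shifted grid that is so coarse that boundaries are usually avoided. The mechanism makes a single private decision, namely when to give up, and we make this decision robust to tampering.

\section{Privacy under Tampered Coins: Definitions and Main Results}

\paragraph{Notation.}
We write $r_{\le t}$ for a prefix of a sequence $r$, and $x_+=\max(x,0)$. A mechanism is a deterministic map $M(D;r)$ of an input $D$ and coins $r\in\{0,1\}^N$. The number $N$ is arbitrary, and no bound below depends on it.\footnote{A mechanism that halts almost surely under every SV source can be truncated with an arbitrarily small change in $\delta$ and in its accuracy. This follows from Dini's theorem, as the set of SV sources is compact.} Unless a tampered source is named, probabilities are over uniform $r$.

\begin{definition}[Tampered coins \cite{MMM}]
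A distribution $\bS$ over subsets of $[N]$ is \emph{$p$-covering} if $\Pr_{S\gets\bS}[i\in S]=p$ for all $i$. A \emph{tampering algorithm} $\Tam$ maps each prefix to a distribution over bits. The source $\langle\Tam,\bS\rangle$ draws $S\gets\bS$ and then generates the coins in order. Coin $r_i$ is drawn from $\Tam(r_{<i})$ if $i\in S$, and is uniform otherwise. When $\bS$ includes positions independently, these sources are exactly the \emph{$p$-SV sources}.
\end{definition}

\begin{definition}[Privacy under tampering, following \cite{DLMV}]
$M$ is \emph{$(\eps,\delta)$-private under $\bS$} if for every $\Tam$, all neighboring $D,D'$ and every set $\cE$ of outputs,
\[
\Pr_{r\gets\langle\Tam,\bS\rangle}[M(D;r)\in\cE]\le e^\eps\Pr_{r\gets\langle\Tam,\bS\rangle}[M(D';r)\in\cE]+\delta .
\]
\end{definition}

\begin{definition}[Online tasks]
In each task, the output is the whole sequence of answers.
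\begin{enumerate}
\item \emph{Online queries.} The dataset is $D\in\mathcal X^n$, and neighbors differ in one record. Queries $q_1,\dots,q_k\colon\mathcal X\to\{0,1\}$ are fixed in advance but revealed one at a time. Before seeing $q_{j+1}$, the mechanism outputs an estimate of the average of $q_j$ over $D$. Privacy is required for each query sequence.
\item \emph{Continual counting.} After each of $T$ input bits, the mechanism outputs an estimate of their sum so far. Neighbors differ in one bit.
\item \emph{Two experts.} In round $t\le T$, the learner picks an expert $a_t\in\{-1,1\}$ and then sees $g_t\in\{-1,0,1\}$, the difference of the two losses. Its regret is $|\sum_tg_t|-\sum_ta_tg_t$, which is twice the usual regret. Neighbors differ in one round.
\end{enumerate}
\end{definition}

Below, $m$ stands for $n$ in the first task and for $T$ in the other two.

\begin{theorem}[Power of tampering]\label{thm:lower}
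Fix $\eps\ge0$ and $p\in(0,1]$. Let $m$ be sufficiently large and $\delta\le m^{-2/p}$. Suppose that $M$ is $(\eps,\delta)$-private under some $p$-covering $\bS$. Then the following hold, where accuracy is measured with uniform coins and hidden constants depend only on $\eps$.
\begin{enumerate}
\item For some $k=O(n\log n/p)$ and a universe of size $2^{O(k)}$, $M$ cannot answer every sequence of $k$ online queries with expected error at most $1/10$ per query.
\item If $M$ counts with error at most $\Delta$ with probability $2/3$, for each input and each time, then $\Delta=\Omega(p\sqrt T/\log T)$.
\item If on each input the regret of $M$ is at most $R\geq 0$, either in expectation or with probability $0.99$, then $R=\Omega\big((pT/\log T)^{2/3}\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching mechanisms]\label{thm:upper}
Fix $\eps>0$ and $p<1$. There is a constant $C$ such that for all $m\ge 2$ and $\delta\in(0,1/2]$, with $\ell=\log_2(m/\delta)$, there are mechanisms that under every $p$-SV source are $(\eps,\delta)$-private and, with probability $0.99$:
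\begin{enumerate}
\item answer $\lfloor n/\ell^C\rfloor$ online queries over any universe, all with error at most $1/20$;
\item count with error at most $\sqrt T\,\ell^C$ at all times;
\item have regret at most $T^{2/3}\ell^C$.
\end{enumerate}
\end{theorem}

\begin{remark}[What is not claimed]
Both theorems are information-theoretic. As the definition permits, the tampering algorithm depends on the pair $D,D'$ and on the query sequence. The mechanisms use a large non-explicit table and need $\delta>0$. The upper bound on regret holds with probability $0.99$, and we do not prove it in expectation.
\end{remark}

We prove Theorem~\ref{thm:lower} in Section~\ref{sec:attack} and Theorem~\ref{thm:upper} in Section~\ref{sec:defense}.

\section{Attacks on Privacy via Signed Generalized $p$-Tampering}\label{sec:attack}

For a function $\varphi$ of the coins and a prefix $u$, let $\hat\varphi(u)$ be the mean of $\varphi$ over a uniform continuation of $u$.

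\begin{theorem}[Biasing signed functions]\label{thm:signed}
Let $\varphi\colon\{0,1\}^N\to\{1\}\cup(-\infty,0]$. There is a tampering algorithm with the following property. For every $p$-covering $\bS$ and every prefix $u$ with $\hat\varphi(u)>0$, its tampered continuation of $u$ gives $\varphi$ a mean of at least $\hat\varphi(u)^{1-p}$.
\end{theorem}

\subsection{Proving Theorem \ref{thm:signed}}

\begin{construction}[Positive-part tampering]\label{con:pos}
Given a prefix $u$, output the bit $b$ with probability proportional to $\hat\varphi(ub)_+$. If both weights are zero, output a uniform bit.
\end{construction}

For nonnegative $\varphi$, this is the distribution produced by the rejection sampler of \cite{MMM}. Let $V_S(u)$ be the mean of $\varphi$ when $u$ is continued with tamperable set $S$. The construction gives probability at least $1/2$ to the bit with the larger $\hat\varphi$. Backward induction therefore gives
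\begin{equation}\label{eq:noharm}
V_S(u)\ge\hat\varphi(u)\qquad\text{for all $S$ and $u$.}
\end{equation}

\begin{claim}
If $\hat\varphi(u)>0$, then $\Gamma(u):=\prod_SV_S(u)^{\Pr[\bS=S]}\ge\hat\varphi(u)^{1-p}$.
\end{claim}

\begin{proof}
We use backward induction. If $|u|=N$, both sides equal $1$. Otherwise, let $i=|u|+1$ and $x=\hat\varphi(u)$. Let $\sum'$ range over the bits $b$ with $\hat\varphi(ub)>0$, and put $y=\frac12\sum'\hat\varphi(ub)\ge x$.

If $i\in S$, then
\[
V_S(u)=\tfrac12\sum\nolimits'\frac{\hat\varphi(ub)}{y}\,V_S(ub).
\]
If $i\notin S$, put $A=\frac12\sum'V_S(ub)$. By \eqref{eq:noharm}, we have $A\ge y$, and the omitted bit, if any, contributes at least $x-y$. Hence
\[
V_S(u)\ge A-(y-x)\ge\frac xy\,A .
\]
The two cases have probabilities $p$ and $1-p$. H\"older's inequality (Lemma~\ref{lem:holder}) and the induction hypothesis give
\[
\Gamma(u)\ge\Big(\frac xy\Big)^{1-p}\cdot\tfrac12\sum\nolimits'\Big(\frac{\hat\varphi(ub)}y\Big)^p\Gamma(ub)
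\ge\Big(\frac xy\Big)^{1-p}y^{-p}\cdot y=x^{1-p}.\qedhere
\]
\end{proof}

By the AM-GM inequality, $\Ex_{S\gets\bS}V_S(u)\ge\Gamma(u)$. This proves Theorem~\ref{thm:signed}.

\subsection{Outputs Are Still Private When They First Become Likely}

For the rest of this section, $M$ is $(\eps,\delta)$-private under a $p$-covering $\bS$. Fix $\alpha\in(0,1]$ with $\delta\le\alpha/16$, and put
\[
K=e^\eps,\qquad\theta=\frac{\alpha}{4K},\qquad\rho=25K\alpha^p,\qquad h=1+\ln(1/\theta).
\]
For an output $z$, define the martingale $q^D_t(z)=\Pr[M(D;r)=z\mid r_{\le t}]$. Let $\tau^D_z$ be the first $t$ with $q^D_t(z)\ge\alpha$, or $\infty$ if there is none. This time is finite for the true output.

\begin{definition}[Exposed outputs]
An output $z$ is \emph{$(D,D')$-exposed} on the coins $r$ if $\tau=\tau^D_z$ is finite and $q^{D'}_\tau(z)<q^D_\tau(z)/(4K)$.
\end{definition}

\begin{lemma}\label{lem:exposed}
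For all neighbors $D,D'$, the output $M(D;r)$ is $(D,D')$-exposed with probability at most $\rho$.
\end{lemma}

\begin{proof}
Write $a_t=q^D_t$, $b_t=q^{D'}_t$ and $\tau_z=\tau^D_z$, and extend $a_t,b_t$ additively to sets.

\emph{Reduction to counting.} The exposed outputs with $\tau_z=0$ form a fixed set $Z$. Uniform coins are one of the allowed sources, so $a_0(Z)\le Kb_0(Z)+\delta\le a_0(Z)/4+\delta$. Thus $a_0(Z)\le4\delta/3$.

List the other exposed outputs in order of $\tau_z$, breaking ties by a fixed order. Mark the first $\lceil1/\alpha\rceil$ of them, and let $F$ be the number marked. Whether $z$ is marked is known at time $\tau_z$. One coin at most doubles a conditional probability, so $a_{\tau_z}(z)<2\alpha$ for marked $z$. Therefore $M(D;r)$ is marked with probability at most $2\alpha\Ex F$. By Markov's inequality, the list has an unmarked member with probability at most $\alpha\Ex F$. Hence
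\begin{equation}\label{eq:count}
\Pr[M(D;r)\text{ is exposed}]\le4\delta/3+3\alpha\Ex F .
\end{equation}

\emph{A random target.} Let $\cE$ contain each output independently with probability $\mu=\alpha/(16K)$, and put
\[
\varphi(r)=\one[M(D;r)\in\cE]-K\cdot\one[M(D';r)\in\cE].
\]
Its values lie in $\{1\}\cup(-\infty,0]$, and $\hat\varphi(r_{\le t})=a_t(\cE)-Kb_t(\cE)$. Say that $r$ \emph{hits} if $\hat\varphi(r_{\le t})\ge\alpha/2$ for some $t$.

Fix $r$ and a marked $z$. Consider the event that $z$ is the only marked member of $\cE$ and that $Kb_{\tau_z}(\cE\setminus\{z\})\le\alpha/4$. By a union bound and Markov's inequality, its probability over $\cE$ is at least
\[
\mu\,(1-\mu/\alpha-4K\mu/\alpha)\ge\mu/2 .
\]
On this event, $\hat\varphi(r_{\le\tau_z})\ge\frac34a_{\tau_z}(z)-\frac\alpha4\ge\frac\alpha2$. The events for different $z$ are disjoint, so $\Pr_{\cE,r}[\text{hit}]\ge\mu\Ex F/2$.

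\emph{The attack.} Given $\cE$, the tamperer outputs uniform bits until the first hit, and follows Construction~\ref{con:pos} from then on. The prefix at the hit is independent of $S$, so Theorem~\ref{thm:signed} applies to it. The tampered mean of $\varphi$ is thus at least
\[
\Pr_r[\text{hit}]\cdot(\alpha/2)^{1-p}-K\Pr_r[M(D';r)\in\cE].
\]
By privacy, this is at most $\delta$. Averaging over $\cE$ gives
\[
\tfrac12\mu\,\Ex F\cdot(\alpha/2)^{1-p}\le\delta+K\mu\le2K\mu .
\]
So $\alpha\Ex F\le8K\alpha^p$, and \eqref{eq:count} is at most $\alpha/12+24K\alpha^p\le\rho$.
\end{proof}

Let $\List(D,r)=\{z:\max_tq^D_t(z)\ge\theta\}$. Doob's inequality (Lemma~\ref{lem:doob}) bounds its size, and a true output that is not exposed belongs to the list of the neighbor.

\begin{corollary}[Short lists]\label{cor:list}
For all neighbors $D,D'$, we have $\Ex|\List(D',r)|\le1/\theta$ and $\Pr[M(D;r)\notin\List(D',r)]\le\rho$.
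\end{corollary}

\subsection{Bounding the Number of Branchings}

Now suppose that outputs are sequences $z=(z_1,\dots,z_J)$. Two outputs \emph{split at $j$} if $j$ is the first position at which they differ.

\begin{theorem}[Branching budget]\label{thm:branch}
For every input $D$, there are numbers $c_1(D),\dots,c_J(D)\ge0$ with $\sum_jc_j(D)\le4h^2$ such that, for all neighbors $D,D'$ and all $j$,
\[
\Pr[M(D;r)\text{ and }M(D';r)\text{ split at }j]\le10K\big(c_j(D)+c_j(D')\big)+2\rho .
\]
\end{theorem}

Fix $D$. Define the \emph{weight} $w_t(z)$ to be $\max_{s\le t}q^D_s(z)$ if this maximum is at least $\theta$, and $0$ otherwise. Weights never decrease with $t$. For a prefix $y$ of an output, let $w_t(y)$ be the total weight of the outputs that extend $y$. The \emph{children} of $y$ are its extensions by one symbol. Its \emph{leader} at time $t$ is the child of largest weight, with ties broken by a fixed order. Put
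\[
\ell_j=\sum_{|y|=j-1}\Big(w_N(y)-\max_{y'\text{ child of }y}w_N(y')\Big),\qquad c_j(D)=\Ex\,\ell_j .
\]

\begin{claim}
$\sum_jc_j(D)\le4h^2$.
\end{claim}

\begin{proof}
Let $A_t=\sum_zw_t(z)$ and $A_{-1}=0$. A child that is not the leader has at most half the weight of its parent. So an output of positive weight contributes to at most $\log_2(A_N/\theta)$ of the $\ell_j$, and
\[
\sum_j\ell_j\le A_N\log_2(A_N/\theta)\le A_N\log_2(1/\theta)+A_N^2 .
\]
If $w_N(z)>w_{t-1}(z)$, then $w_N(z)=\max_{s\ge t}q^D_s(z)\ge\theta$. Summing Lemma~\ref{lem:doob} over $z$ gives $\Ex[A_N-A_{t-1}\mid r_{\le t}]\le h$. In particular, $\Ex A_N\le h$. Also,
\[
\Ex A_N^2\le2\,\Ex\sum_{t}(A_t-A_{t-1})(A_N-A_{t-1})\le2h\,\Ex A_N\le2h^2 .
\]
The claim follows because $\log_2(1/\theta)\le2h$.
\end{proof}

Fix $j$. Say that an output $x$ \emph{trails} at time $t$ if $w_t(x)>0$ and $x_{\le j}$ is not the leader of $x_{<j}$ at time $t$. Let $\omega(x)$ be the largest value of $w_t(x)$ at a time when $x$ trails, or $0$ if it never trails. Note that $q^D_t(x)\le\omega(x)$ whenever $x$ trails at time $t$.

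\begin{claim}\label{clm:trail}
$\sum_x\omega(x)\le2\ell_j$.
\end{claim}

\begin{proof}
Consider a child $y'$ of a prefix $y$ of length $j-1$, and let $t$ be the last time at which $y'$ is not the leader. The outputs extending $y'$ contribute at most $w_t(y')$, and nothing if there is no such time. If $y'$ is not the final leader, we bound this by $w_N(y')$. If it is, we bound it by the final weight of the child that leads at time $t$. Each of the two cases contributes at most $\ell_j$ in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:branch}]
Let $z=M(D;r)$ and $z'=M(D';r)$, and put $\tau=\tau^D_z$ and $\tau'=\tau^{D'}_{z'}$. By symmetry, it suffices to show that a split at $j$ with $\tau\le\tau'$ has probability at most $10Kc_j(D)+\rho$. All weights below are those of $D$.

By Lemma~\ref{lem:exposed}, at a cost of $\rho$ we may assume that $z'$ is not $(D',D)$-exposed. Then $q^D_{\tau'}(z')\ge\theta$, so both $z$ and $z'$ have positive weight at time $\tau'$. They extend different children of the same prefix. Hence one of them trails at time $\tau'$. We bound the two cases.

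For an output $x$, let $\sigma_x$ be the first time at which $x$ trails. This is a stopping time, so by Claim~\ref{clm:trail},
\[
\Pr[z\text{ ever trails}]=\sum_x\Ex\big[\one[\sigma_x<\infty]\,q^D_{\sigma_x}(x)\big]\le\Ex\sum_x\omega(x)\le2c_j(D).
\]
Next, let $G_x$ be the event that $t=\tau^{D'}_x$ is finite, $x$ is not $(D',D)$-exposed, and $x$ trails at time $t$. This event is determined at time $t$, and on it $q^{D'}_t(x)\le4Kq^D_t(x)\le4K\omega(x)$. Therefore
\[
\Pr[G_{z'}]=\sum_x\Ex\Big[\one[G_x]\,q^{D'}_{\tau^{D'}_x}(x)\Big]\le4K\,\Ex\sum_x\omega(x)\le8Kc_j(D).
\]
The sum of the two bounds is at most $10Kc_j(D)$.
\end{proof}

We now specialize to online mechanisms. Suppose that the input consists of $J$ blocks, and that block $j$ is described by an integer $v_j$ from an interval of $B$ values. Changing one $v_j$ by $1$ gives a neighboring input, and $z_j$ depends only on $v_{\le j}$ and $r$. Call block $j$ \emph{responsive} for $(v_{<j},r)$ if $z_j$ is not constant as a function of $v_j$.

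\begin{corollary}[Few responsive blocks]\label{cor:resp}
Suppose that $2J\rho\le1$. For independent uniform $v_1,\dots,v_J$, the expected number of responsive blocks is at most $81KBh^2$.
\end{corollary}

\begin{proof}
If block $j$ is responsive, then the outputs split at $j$ for some two consecutive values of $v_j$. Apply Theorem~\ref{thm:branch} to the $B-1$ consecutive pairs and average over the other blocks. This shows that block $j$ is responsive with probability at most $B\,(20K\,\Ex_Dc_j(D)+2\rho)$. The sum over $j$ is at most $80KBh^2+B$.
\end{proof}

\subsection{Obtaining the Lower Bounds: Proof of Theorem \ref{thm:lower}}

Set $\alpha=(3000Km)^{-1/p}$. Then $\rho=1/(120m)$ and $h=O(\log m/p)$. For large $m$, we also have $\delta\le\alpha/16$.

\begin{proof}[Proof of Theorem \ref{thm:lower}, Part 1]
Suppose that $M$ answers $k$ queries with the stated accuracy. Let $U=2^k(120n)^2$ and $\mathcal X=[n]\times[U]\times\{0,1\}^k$.

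\emph{The instance.} Draw $P_1,\dots,P_k$ uniformly from $[0,1]$. For each $(i,u)\in[n]\times[U]$, independently draw bits $x_j(i,u)$ with mean $P_j$ and a uniform pad $\pi(i,u)\in\{0,1\}^k$. The queries are
\[
q_j(i,u,\xi)=\xi_j\oplus\pi_j(i,u)\oplus x_j(i,u).
\]
Record $i$ of $D$ is $(i,u_i,\pi(i,u_i))$, for a uniform $u_i\in[U]$. The value of $q_j$ on it is $x_{ij}:=x_j(i,u_i)$, and we let $\bar x_j$ be the average of these values over $i$. Let $a_j$ be the $j$th answer, and put $b_j=\one[a_j\ge1/2]$ and $Y_{ij}=x_{ij}-P_j$. The mechanism that outputs $b=(b_1,\dots,b_k)$ is also private under $\bS$.

\emph{Accuracy forces correlation.} The pads hide all bits outside the dataset. So $b_j$ is independent of $P_j$ given $x_{1j},\dots,x_{nj}$, and the conditional mean of $P_j$ is $(n\bar x_j+1)/(n+2)$. It follows that
\begin{equation}\label{eq:corr}
\sum_i\Ex[b_jY_{ij}]=\frac n{n+2}\,\Ex[b_j(2\bar x_j-1)]
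\ge\frac13\Big(\Ex(2\bar x_j-1)_+-2\,\Ex|a_j-\bar x_j|\Big)\ge\frac1{60}.
\end{equation}
Here we used $\Ex(2\bar x_j-1)_+\ge\Ex(2P_j-1)_+=1/4$, which follows from Jensen's inequality.

\emph{Privacy limits entropy.} Let $\cW_i$ consist of all the random choices, including $r$, except for $u_i$. Let $D'$ be $D$ with record $i$ replaced by a fixed element of $\mathcal X$. Then $\cW_i$ determines the queries and $\List(D',r)$. By Corollary~\ref{cor:list}, the conditional entropy of $b$, in bits, satisfies
\begin{equation}\label{eq:entup}
H(b\mid\cW_i)\le1+\log_2(1+1/\theta)+\rho k .
\end{equation}

\emph{Correlation forces entropy.} Fix $i$ and let $\mu_j=\Ex[b_j\mid b_{<j},\cW_i]$. The binary entropy of $\mu_j$ is at least $4\mu_j(1-\mu_j)$, so
\[
H(b_j\mid b_{<j},\cW_i)\ge2\,\Ex|b_j-\mu_j|\ge2\,\Ex[b_jY_{ij}]-2\,\Ex[\mu_jY_{ij}].
\]
Given $\cW_i$, partition the possible values of $u_i$ into at most $2^k$ classes according to the resulting $b_{<j}$. Because $M$ is online, this partition is independent of $P_j$ and of the bits $x_j(\cdot,\cdot)$. Summing over the classes $I$,
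\[
\Ex[\mu_jY_{ij}]\le\frac1U\,\Ex\sum_I\Big|\sum_{u\in I}\big(x_j(i,u)-P_j\big)\Big|
\le\frac1{2U}\,\Ex\sum_I\sqrt{|I|}\le\frac12\sqrt{\frac{2^k}U}=\frac1{240n}.
\]
By the chain rule and \eqref{eq:corr}, $\sum_iH(b\mid\cW_i)\ge k/30-k/120$. Comparing this with \eqref{eq:entup} gives
\[
k/60\le n\big(1+\log_2(1+1/\theta)\big)=O(n\log n/p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, Part 2]
We may assume that $\Delta$ is an integer with $2\Delta+1\le T$. Use $J=\lfloor T/(2\Delta+1)\rfloor$ blocks of length $2\Delta+1$, and pad the stream with zeros. Block $j$ has $v_j\in\{0,\dots,2\Delta+1\}$ ones followed by zeros, and $z_j$ is the answer at its end.

For each $v_{<j}$, with probability at least $1/3$ the answers for $v_j=0$ and for $v_j=2\Delta+1$ are both accurate, and hence different. Corollary~\ref{cor:resp} gives $J/3\le81K(2\Delta+2)h^2$. Therefore $\Delta=\Omega(\sqrt T/h)$.
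\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, Part 3]
Use $J=\lfloor T/b\rfloor$ blocks of length $b$, and set $g_t=0$ in the leftover rounds. Let $v_j$ be uniform in $\{-b,\dots,b\}$. In block $j$, the first $|v_j|$ rounds have $g_t=\mathrm{sign}(v_j)$ and the others have $g_t=0$. Let $z_j$ be the sequence of actions in block $j$, and let $\nu$ be the number of responsive blocks. By Corollary~\ref{cor:resp}, $\Ex\nu\le243Kbh^2$.

Put $V=\sum_jv_j$ and $\sigma^2=\Ex V^2=Jb(b+1)/3$. Since $\Ex V^4\le3\sigma^4$, H\"older's inequality gives $\Ex|V|\ge\sigma/\sqrt3$.

Let $Y$ be the sum of $a_tg_t$ over the blocks that are not responsive. Whether block $j$ is responsive is determined by $(v_{<j},r)$. If it is not, its actions do not depend on $v_j$. Its contribution is then an odd function of $v_j$, of magnitude at most $|v_j|$. So $Y$ is a sum of martingale differences, with $\Ex Y=0$ and $\Ex Y^2\le\sigma^2$. The regret is at least $|V|-Y-b\nu$.

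If the expected regret is at most $R$, we get $R\ge\sigma/\sqrt3-b\,\Ex\nu$. If the regret is at most $R$ with probability $0.99$, we take the expectation over that event only. By the Cauchy--Schwarz inequality, omitting an event of probability at most $0.01$ changes the mean of $|V|-Y$ by at most $2\sigma/10$. In both cases,
\[
R\ge\sigma/3-b\,\Ex\nu\ge\sqrt{bT}/9-243Kb^2h^2 .
\]
Take $b=\lfloor c\,(T/h^4)^{1/3}\rfloor$ for a small constant $c$ that depends on $K$. This gives $R=\Omega((T/h)^{2/3})$.
\end{proof}

\section{Matching Mechanisms via Tamper-Resilient Rounding}\label{sec:defense}

Fix $p<1$. In this section, hidden constants may depend on $p$. Write $\lambda=(1+p)/2=2^{-\gamma}$ and $\lambda_0=(1-p)/2$. Under a $p$-SV source, each value of each coin has conditional probability in $[\lambda_0,\lambda]$.

The \emph{rounding} of $d\in\mathbb R^k$ with width $W$ and shifts $\zeta\in[0,W)^k$ is the vector with entries $n_j=\lfloor(d_j+\zeta_j)/W\rfloor$. It always satisfies $|Wn_j-d_j|\le W$. For uniform shifts, its entries are independent and $\Ex n_j=d_j/W$.

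\begin{theorem}[Tamper-resilient rounding]\label{thm:round}
There is a constant $C=C(p)$ such that the following holds for all $\eps,\delta,\beta\in(0,1/2]$ and all $W\ge k\big(\log_2(2k/\delta)/(\eps\beta)\big)^C$. Consider a finite set of inputs. Each input $D$ presents numbers $d_1,\dots,d_k$ one at a time. It also comes with a set $\Bad(D)\subseteq\mathbb Z^k$, which contains its rounding with probability at most $\beta^C$ over uniform shifts. Then there is an online mechanism with two properties under every $p$-SV source.
\begin{enumerate}
\item It is $(\eps,\delta)$-private for any two inputs with $\|d-d'\|_\infty\le1$.
\item With probability at least $1-\beta$, it outputs a rounding of $d$ that is not in $\Bad(D)$.
\end{enumerate}
\end{theorem}

\subsection{Proving Theorem \ref{thm:round}}

Let $s\ge1$ and $L\ge4$ be integers, and let $Q$ be a power of two. We choose all three below. By Lemma~\ref{lem:cover}, there is an alphabet $\Sigma$ of size $2^a=O(s^2\log(2k))$ with subsets $H_0,H_1,\dots,H_k$, none of which is contained in the union of at most $s$ others.

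\begin{construction}[Rounding with a private halting time]
Read all coins at the start, in the following order.
\begin{enumerate}
\item Use the first coins as an index into a fixed table, and read the shifts $\zeta$ from it.
\item Build a word $w$ over $\Sigma$. While $|w|<L$, read one coin. If it is $0$, stop. Otherwise, read $a$ more coins and append the symbol that they encode.
\item Read $\log_2Q$ coins to get $U\in\{0,1/Q,\dots,1-1/Q\}$.
\end{enumerate}
At step $j$, let $e_j=\mathrm{dist}(d_j+\zeta_j,W\mathbb Z)/Q$. Let $\run_j(w)$ be the length of the longest suffix of $w$ whose symbols all lie in $H_j$. \emph{Halt}, and output $\bot$ from now on, if
\[
\text{(i)}\ \ |w|+U+e_j<L\qquad\text{or}\qquad\text{(ii)}\ \ \run_j(w)+U\ge\max(2,\,e_j-L).
\]
Otherwise, output $n_j$.
\end{construction}

Rule (i) stops the mechanism before a boundary reveals anything. Rule (ii) ensures that each possible halting time also occurs on whole words, for all values of $U$.

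Fix $\zeta$ and two inputs with $\|d-d'\|_\infty\le1$, so that $|e_j-e'_j|\le1/Q$. Call $j$ \emph{near} if $e_j\le2L+2$. At a step that is not near, neither rule can fire on either input. Call $w$ \emph{short} if $|w|\le L-4$. For Claims~\ref{clm:extend} and~\ref{clm:priv}, assume that at most $s$ steps are near.

\begin{claim}\label{clm:extend}
Suppose that $w$ is short and that $(w,U)$ gives the output $z$ on $d$. Then there is a symbol $c$ such that $(wccc,U^*)$ gives the output $z$ on $d'$, for every $U^*$.
\end{claim}

\begin{proof}
Let $t\in[k]\cup\{\infty\}$ be the halting time on $d$. For $j<t$, rule (i) did not fire on a short word, so $d_j+\zeta_j$ is at distance more than $1$ from $W\mathbb Z$. Hence $n_j=n'_j$. It remains to obtain the halting time $t$ on $d'$.

Choose $c\in H_t$, or $c\in H_0$ if $t=\infty$, outside $H_j$ for all near $j\ne t$. Put $w^*=wccc$. At a near step $j<t$, rule (i) does not fire, because
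\[
|w^*|+U^*+e'_j\ge|w|+3+e_j-1\ge|w|+U+e_j\ge L .
\]
Rule (ii) does not fire either, because $\run_j(w^*)=0$.

If $t$ is finite, rule (ii) fires at step $t$. Indeed, $\run_t(w^*)=\run_t(w)+3$. If rule (ii) fired on $d$, this increase covers the change in $U$ and in $e_t$. If rule (i) fired on $d$, then $e'_t<L+1$, so the threshold in rule (ii) is $2$.
\end{proof}

\begin{claim}\label{clm:priv}
Let $z$ and $z'$ be the outputs on $d$ and $d'$, when $(w,U)$ is generated from any $p$-SV source. For every set $\cO$ of outputs,
\[
\Pr[z\in\cO]\le\big(1+2sQ^{-\gamma}\lambda_0^{-(3a+4)}\big)\Pr[z'\in\cO]+\lambda^{L-3}.
\]
\end{claim}

\begin{proof}
The word fails to be short with probability at most $\lambda^{L-3}$. On a short word, equal halting times give equal outputs, as in the previous proof. So $z\ne z'$ requires one of the at most $2s$ comparisons at near steps to come out differently. For a fixed $w$, each comparison does so for at most one value of $U$. Hence $\Pr[z\ne z'\mid w]\le2sQ^{-\gamma}$ for short $w$.

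Let $\mathcal A$ be the set of short words that give an output in $\cO$ on $d$ for some $U$. Then
\[
\Pr[z\in\cO]\le\lambda^{L-3}+\Pr[z'\in\cO]+2sQ^{-\gamma}\Pr[w\in\mathcal A].
\]
By Claim~\ref{clm:extend}, each $w\in\mathcal A$ has an extension $w^*=wccc$ on which $z'\in\cO$ always holds. The map $w\mapsto w^*$ is injective. Once the symbols of $w$ have been read, $3a+4$ specific coin values produce $w^*$, so $\Pr[w^*]\ge\lambda_0^{3a+4}\Pr[w]$. Therefore $\Pr[w\in\mathcal A]\le\lambda_0^{-(3a+4)}\Pr[z'\in\cO]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Take $s$ and $L$ to be large constant multiples of $\log(2/\delta)$. Take $Q=(s|\Sigma|/\eps)^{O(1)}$ large enough that the factor in Claim~\ref{clm:priv} is at most $1+\eps$.

For uniform shifts, the steps are near independently, each with probability at most $\eta=(4L+4)Q/W$. By choosing $C$ large, we can make $k\eta$ smaller than any fixed power of $\beta$, and in particular at most $1/2$. For each input $D$, consider two events over $\zeta$.
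\begin{itemize}
\item More than $s$ steps are near. This has probability at most $(k\eta)^{s+1}\le2^{-s}$.
\item Some step is near, or the rounding is in $\Bad(D)$. This has probability at most $k\eta+\beta^C$.
\end{itemize}
Apply Lemma~\ref{lem:table} to this finite family of events. It gives a table for which, under every $p$-SV source, the first event has probability at most $\delta/2$ and the second at most $\beta$.

Conditioned on the table index, the remaining coins are again a $p$-SV source. Privacy thus follows from Claim~\ref{clm:priv}, since $\lambda^{L-3}\le\delta/2$. Outside the second event, the mechanism never halts and outputs a rounding that is not in $\Bad(D)$.
\end{proof}

\subsection{Obtaining the Upper Bounds: Proof of Theorem \ref{thm:upper}}

We may assume that $\eps\le1/2$. Apply Theorem~\ref{thm:round} with $\beta=1/100$, so that $W=k\,\ell^{O(1)}$. We replace $\bot$ by a fixed default answer.

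\begin{proof}[Proof of Theorem \ref{thm:upper}, Parts 1 and 2]
Let the sets $\Bad(D)$ be empty. For queries, let $d_j\in\{0,\dots,n\}$ be the number of records that satisfy $q_j$, and regard the vector $d$ as the input. Answer $Wn_j/n$, clipped to $[0,1]$. The error is at most $W/n$, which is at most $1/20$ for $k=n/\ell^{O(1)}$.

For counting, let $b=\lceil\sqrt T\rceil$ and $k=\lfloor T/b\rfloor$, and let $d_j$ be the count at time $jb$. Report the most recent $Wn_j$, or $0$ before time $b$. The error is at most $b+W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, Part 3]
Divide time into $k=\lceil T/b\rceil$ blocks of length at most $b=\lceil T^{1/3}\rceil$. Let $G_j$ be the sum of the $g_t$ in block $j$. Let $y_j$ be $\sum_{i<j}G_i/W$ clipped to $[-1,1]$, and put $d_j=W(1+y_j)/2$. Changing one round changes each $d_j$ by at most $1$. Throughout block $j$, play $2n_j-1\in\{-1,1\}$.

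For uniform shifts, these actions are independent and have means $y_j$. The sequence $y_j$ is follow-the-regularized-leader with regularizer $Wy^2/2$, whose standard guarantee \cite{SS} is
\[
\Big|\sum_jG_j\Big|-\sum_jy_jG_j\le\frac W2+\frac1W\sum_jG_j^2\le\frac W2+\frac{kb^2}W .
\]
Let $\Bad(D)$ consist of the roundings whose regret exceeds this bound by more than $c\,b\sqrt k$. By Hoeffding's inequality, it has probability at most $\beta^C$ for a large constant $c$. Since $k\le W\le k\,\ell^{O(1)}$, the regret outside $\Bad(D)$ is at most $T^{2/3}\ell^{O(1)}$.
\end{proof}

\appendix
\section{Auxiliary Inequalities and Constructions}

\begin{lemma}[H\"older's inequality]\label{lem:holder}
If $c_{S,b}\ge0$ and the weights $\omega_S>0$ sum to $1$, then
$\prod_S\big(\sum_bc_{S,b}\big)^{\omega_S}\ge\sum_b\prod_Sc_{S,b}^{\omega_S}$.
\end{lemma}

\begin{lemma}[Doob's inequality]\label{lem:doob}
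Let $(q_s)$ be a martingale in $[0,1]$ and let $q^*=\max_{s\ge t}q_s$. Conditioned on the history up to time $t$, we have $\Pr[q^*\ge x]\le q_t/x$ for all $x>0$. Consequently, for $\theta\in(0,1]$,
\[
\Ex\big[q^*\,\one[q^*\ge\theta]\big]=\theta\Pr[q^*\ge\theta]+\int_\theta^1\Pr[q^*>x]\,dx\le q_t\big(1+\ln(1/\theta)\big).
\]
\end{lemma}

\begin{lemma}[Cover-free families]\label{lem:cover}
If $|\Sigma|>e(s+1)^2\ln(k+1)$, then $\Sigma$ has $k+1$ subsets, none of which is contained in the union of at most $s$ others.
\end{lemma}

\begin{proof}
Put each symbol in each set independently with probability $1/(s+1)$. A symbol lies in a given set and outside at most $s$ given others with probability at least $1/(e(s+1))$. Take a union bound over the at most $(k+1)^{s+1}$ choices of sets.
\end{proof}

\subsection{Drawing the Shifts from an SV Source}

The next lemma is a non-explicit condenser for SV sources; see \cite{DMOZ} for explicit condensers. We include a proof of the form that we need. Recall that $\lambda=(1+p)/2=2^{-\gamma}$.

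\begin{lemma}\label{lem:table}
Consider finitely many events $B_i$ in a probability space, with $\Pr[B_i]\le\mu_i$ and $\mu_i\in(0,1]$. There are an integer $N$ and a table $(\zeta_u)_{u\in\{0,1\}^N}$ of points of the space such that, for every $i$ and every $p$-SV source $u$,
\[
\Pr_u[\zeta_u\in B_i]\le C_p\,\mu_i^{\gamma/2},
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Draw the table entries independently. Fix one event $B$ with bound $\mu$. Let $V_N$ be the maximum of $\Pr_u[\zeta_u\in B]$ over all $p$-SV sources on $N$ bits.

Let $\nu$ be a maximizing source. Redrawing entry $u$ lowers $V_N$ by at most $\nu(u)$, and $\sum_u\nu(u)^2\le\lambda^N$. The Efron--Stein inequality \cite{BLM} bounds the variance by the expected sum of the squared decreases, so $\mathrm{Var}(V_N)\le\lambda^N$.

By optimizing the bias of the first coin, $V_{N+1}$ is distributed as $\frac12(V+V')+\frac p2|V-V'|$, where $V$ and $V'$ are independent copies of $V_N$. Hence
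\[
0\le\Ex V_{N+1}-\Ex V_N=\tfrac p2\,\Ex|V-V'|\le\min\big(p\,\Ex V_N,\ \lambda^{N/2}\big).
\]
Use the first bound for $N<t=\lfloor\log_2(1/\mu)\rfloor$ and the second afterwards. Since $\Ex V_0\le\mu$, for all $N$ we get
\[
\Ex V_N\le(2\lambda)^t\mu+\frac{\lambda^{t/2}}{1-\sqrt\lambda}=O\big(\mu^{\gamma/2}\big).
\]
The variances tend to zero as $N$ grows. By Chebyshev's inequality, for large $N$ some table satisfies twice this bound for all of the finitely many events.
\end{proof}

\end{document}
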